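# Signs Meet Shannon: The High-Rate Limits of Double-Binary Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-binary formats store a matrix as two sign matrices and three scale vectors. They work well at one or two bits per weight but fall behind at higher precision, and it has been unclear whether the format or the fitting algorithm is responsible. We show that the answer depends on the rank of the target. For a dense Gaussian matrix, $b$ bits per weight give mean squared error $b^{O(1)}2^{-2b}$, within $O(\log b)$ bits of Shannon's limit for arbitrary codes. One envelope with data-independent scales suffices. For a Gaussian adapter of fixed rank $r$, the same format asymptotically needs at least $2(r-1)/r$ times as many bits as rounding the two LoRA factors. The main step is to prove that a product of two random sign matrices is equidistributed modulo one, down to nearly the finest resolution that counting permits.

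## 1 Introduction

A product of two sign matrices can be applied to a vector by additions alone. This has made it a useful storage format, both for dense weights [1, 2, 3] and, in LoRDBA [4], for low-rank adapters. The case for the format rests on its accuracy at a given size. The reconstruction guarantee in [4] assumes that the factors are already close to sign matrices, so it does not say how much accuracy each additional bit buys.

Experiments leave the answer uncertain. Boža and Macko [2] find that the format loses to scalar quantization from four bits upward, and suggest that the cause is algorithmic. Ichikawa et al. [3] attribute saturation to the use of a single set of scales. On a square Gaussian matrix, the greedy algorithm of [1] spends 13.2 bits per weight to gain about 9.2 bits of accuracy.

The difficulty is that both factors are paid for. If one factor of a square matrix is fixed in advance, half of the stored bits carry no information about the target. If both vary, the code is bilinear, and its codewords are strongly dependent.

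We prove that, for dense targets, all but $O(\log b)$ of the $b$ bits per weight can be put to use. The single-envelope format therefore has the optimal error exponent. We also prove that it does have a structural limitation in the adapter regime, where about half of the bits, or more, are lost at high precision.

## 2 Preliminaries

**Notation.** Logarithms have base two, $[s]=\{1,\dots,s\}$, and $\mathbb T=\mathbb R/\mathbb Z$. We write $H$ for Shannon entropy, $I$ for mutual information, and $h$ for differential entropy on a torus. The *deficiency* $D(X)=-h(X)\ge0$ is the Kullback–Leibler divergence of $X$ from the uniform law.

**Double-binary format.** A single-envelope double-binary matrix of *carrier rank* $R$ is

$$
\widehat W=\operatorname{diag}(\boldsymbol\alpha)B_1\operatorname{diag}(\boldsymbol\beta)B_2\operatorname{diag}(\boldsymbol\gamma),
\qquad B_1\in\{\pm1\}^{N\times R},\quad B_2\in\{\pm1\}^{R\times M}.
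\tag{1}
$$

**Bits per weight.** For a dense target, the signs occupy $b=R(N+M)/(NM)$ bits per weight. At fixed $b$, the scales take a vanishing share of the storage.

**Shannon's limit.** Suppose that $W$ has independent Gaussian entries of variance at least one. Every code with $(b+o(1))NM$ bits then has mean squared error at least $(1-o(1))2^{-2b}$ per entry [5].

## 3 Method

We represent the integer and fractional parts of a rescaled target by separate groups of carriers. Fix positive integers $q_1,q_2$, and let $N=q_1n$ and $M=q_2n$.

### 3.1 Integer Part

A matrix $K$ with entries in $\{-2^{l-1},\dots,2^{l-1}-1\}$ has a binary expansion in sign matrices $K_j$:

$$
K=\sum_{j=0}^{l-1}2^{j-1}K_j-\tfrac12\mathbf 1\mathbf 1^\top,
\qquad
K_j=\tfrac12K_j(\mathbf 1\mathbf 1^\top)+\tfrac12K_j(2I-\mathbf 1\mathbf 1^\top).
\tag{2}
$$

Thus $2Ml+1$ carriers represent $K$ exactly. This is wasteful, but we need it only for $l=O(\log b)$.

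### 3.2 Fractional Part

The remaining carriers share one scale. For a target precision of $L$ bits, the codewords are

$$
\widehat W=L^{-1/2}\bigl(UV/\sqrt n+K\bigr),
\tag{3}
$$

where $U$ and $V$ are sign matrices. They have the form (1) with $\boldsymbol\alpha=\mathbf 1$ and $\boldsymbol\gamma=\mathbf 1$. It remains to match $\sqrt L\,W$ modulo one by $UV/\sqrt n$.

## 4 Theoretical Analysis

We state the guarantees here and prove them in the appendices. In Theorems 1 and 2, $C$ depends only on $q_1,q_2$.

**Intuition.** Reveal a noisy random product $UV$ one row or column at a time. While $V$ is uncertain, a new row $xV$ draws entropy from $V$. Once $V$ is known, it has only the $R$ bits of $x$. Between these extremes, the entropy lost is at most linear in the information revealed about a small group of carriers. That information equals the entropy gained by adding those carriers. Loss and gain balance exactly at $R(N+M)=LNM$.

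**Theorem 1 (Dense targets).** *Let $b\ge2$, $\mu\ge1$ and $R=\lfloor bNM/(N+M)\rfloor$. For all large $n$ there is a deterministic $\boldsymbol\beta\in\mathbb R^R$ with the following property. If $W$ has independent Gaussian entries with means in $[-\mu,\mu]$ and standard deviations in $[1,\mu]$, then*

$$
\frac1{NM}\,\mathbb E\min_{B_1,B_2}\bigl\|W-B_1\operatorname{diag}(\boldsymbol\beta)B_2\bigr\|_F^2\le(b\mu)^C\,2^{-2b}.
$$

The means are arbitrary. Hence the optimal exponent also holds for every bounded matrix after a Gaussian perturbation of size $2^{-o(b)}$. The theorem follows from the next result.

**Theorem 2 (Equidistribution).** *Let $L\ge C$ and $R(N+M)\ge(L+C\log L)NM$. Let $U\in\{\pm1\}^{N\times R}$ and $V\in\{\pm1\}^{R\times M}$ be uniform, and let $\zeta$ have i.i.d. $\mathcal N(0,2\cdot4^{-L})$ entries, all independent. For all large $n$,*

$$
D\bigl(UV/\sqrt n+\zeta \bmod 1\bigr)\le5\cdot2^{-10L}NM.
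$$

Counting shows that this deficiency is always at least $(L-3)NM-R(N+M)$. The threshold is therefore sharp up to the logarithmic term.

**Theorem 3 (Low-rank targets).** *Fix $r\ge2$ and $L\ge1$. Let $A\in\mathbb R^{N\times r}$ and $B\in\mathbb R^{M\times r}$ be independent standard Gaussian matrices. With probability tending to one as $N,M\to\infty$, every $\widehat W$ of the form (1), with arbitrary real scales and $\|AB^\top-\widehat W\|_F^2\le2^{-2L}NM$, has*

$$
R\ge2(r-1)L-C_r\sqrt L.
$$

**Role of the bounds.** For dense Gaussian targets, no additional envelope can improve the error exponent, and any shortfall in the exponent is algorithmic. For adapters, rounding $A$ and $B$ reaches the error in Theorem 3 with $rL+O_r(\log L)$ bits per factor row, whereas (1) stores $R$. At $r=16$, signs therefore cost asymptotically at least $15/8$ times as much, however they are fitted.

## 5 Related Work

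**Binary matrix factorization.** Signed cut decompositions [1] descend from the work of Frieze and Kannan [6]. Their exponential error decay on Gaussian matrices was observed experimentally in [1]. Format (1) and its multi-envelope extension appear in [2, 3, 4]. Saab, Zhang and Zhang [7] prove lower bounds for scaled single-matrix quantizers. We know of no earlier proof that (1) attains Shannon's exponent.

**Extensive-rank inference.** Barbier, Camilli, Ko and Okajima [8] predict a transition in the information that a noisy product carries about discrete factors. The cavity method of [9] varies dimension and rank separately, as does Proposition 9. These works concern observations generated from the product. Compression requires approximating a target that has a different law, and Theorem 2 supplies that step.

**Entropy methods.** Lemma 4 contains versions of the Kaimanovich–Vershik and Ruzsa inequalities [10, 11]. Our treatment of integer dilates follows an idea in [12]. Lemma 5 is the pinning, or correlation rounding, argument [13, 14]. Reduction modulo a coarse lattice is standard in lattice coding [15]. The main new ingredient is the one-row inequality of Lemma 8.

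## 6 Conclusion

Double-binary factorization attains Shannon's exponent on dense Gaussian matrices. On high-precision adapters of fixed rank, it loses a factor of at least $2(r-1)/r$ in storage.

**Limitations.** Theorem 1 proves existence and gives no efficient encoder. Its constants are large, so it says nothing at one to four bits per weight. Good scalar quantizers have a bounded gap to Shannon's limit, and we do not show that signs beat them. Whether the $O(\log b)$ gap can be removed remains open. Theorem 3 is only a lower bound and concerns one envelope.

## Appendix A. Probabilistic Background

In Appendices A–E, $C$ denotes constants depending only on $q_1,q_2$, and $L$ exceeds such a constant. We fix $L$ and let $n\to\infty$. The terms $O_L(\cdot)$ and $o(\cdot)$ may depend on $L$, but are uniform in all sizes and laws. Put

$$
p=q_1+q_2,\qquad \nu=Lq_1q_2/p,\qquad \tau=n^{-1/2},\qquad \sigma=2^{-L},\qquad w(t)=e^{-4\pi^2\sigma^2|t|^2}.
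$$

The counting threshold is $R=\nu n$.

A *seed* is a uniform sign row vector or matrix. A *noise* $\xi$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries modulo one. Each seed and noise is independent of everything introduced before it. Sums containing noise are taken modulo one.

A noise coordinate has a smooth positive density $\psi\le2^L$ and entropy in $[-L,3-L]$. Also $\sum_{u\in\mathbb Z}w(u)\le\psi(0)\le2^L$. For any random $Q\in\mathbb T^M$,

$$
D(Q+\xi)\le ML,\qquad h(Q+\xi+\xi')-h(Q+\xi)\le I(\xi';\xi+\xi')\le M/2.
\tag{4}
$$

**Lemma 4 (Sumset inequalities).** *For torus-valued variables with finite displayed entropies,*

$$
h(X+Y+Z)-h(X+Y)\le h(X+Z)-h(X)+I(X;Z)+I(Y;X,Z),
\tag{5}
$$

$$
h(X+Y)\le h(X-Z)+h(Y+Z)-h(Z)+I(Z;X,Y).
\tag{6}
$$

*Proof.* The left side of (5) is at most $I(Z;X+Y+Z)\le I(Z;X+Z)+I(Z;Y\mid X+Z)$. The first term equals $h(X+Z)-h(X\mid Z)$, and the second is at most $I(Y;X,Z)$. For (6), a measure-preserving change of variables gives

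$$
h(X-Z)+h(Y+Z)\ge h(X+Y,\,Y+Z)\ge h(X+Y)+h(Z\mid X,Y).\qquad\square
$$

Let $V\in\{\pm1\}^{R\times M}$ have any law, with $R,M=O_L(n)$. Write $V_T$ for its rows in $T$. Given a partition of $[R]$ into $O_L(1)$ blocks, a *packet* consists of a new seed $x$ and the products $x_TV_T$ for all blocks $T$.

**Lemma 5 (Pinning).** *There is $t\le\sqrt n$ such that a list $\mathcal G$ of $t$ packets has $H(\mathcal G)=o(n^2)$ and the following property. Given $\mathcal G$, any two disjoint subfamilies of $3p$ further packets have mutual information $o(n)$. This persists after conditioning on any of their seeds.*

*Proof.* Let $e_t$ be the entropy of a packet given $t$ others. It is nonincreasing, and $e_0=O_L(n\log n)$. Hence some $t\le\sqrt n$ has $e_t-e_{t+3p}=o(n)$. Each mutual information in question is at most $\sum_{i<3p}(e_t-e_{t+i})=o(n)$. Each seed is either a function of one subfamily or independent of all the variables involved, so conditioning on it cannot increase the information. $\square$

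## Appendix B. Estimates with One Known Factor

For each $q\in\{q_1,q_2\}$, fix $\Lambda\in\mathbb Z^{q\times p}$ that maps every linearly independent set of at most $q$ vectors in $\{0,\pm1\}^p$ to an independent set. Such a matrix exists, since it need only avoid the zeros of finitely many nonzero polynomials.

For a seed $X\in\{\pm1\}^{p\times R}$, let $f_V$ be the density of $\tau\Lambda XV+\xi$ given $V$. Set $\Gamma(V)=\log\int f_V^2$. By Jensen's inequality,

$$
D(\tau\Lambda XV+\xi\mid V)\le\mathbb E\,\Gamma(V)\le\log\mathbb E\!\int f_V^2.
\tag{7}
$$

**Lemma 6 (Collision bound).** *If $V\in\{\pm1\}^{R\times M}$ is uniform and $R\ge nL^{-\omega}$, with $\omega\ge0$ fixed, then*

$$
\log\mathbb E\!\int f_V^2\le(qML-pR)_++C_\omega(M\log L+R/L).
$$

*The same holds with $p=q=1$ and $\Lambda=1$.*

*Proof.* Let $X'$ be another seed, and let $z_1,\dots,z_R$ be the columns of $(X-X')/2$. Parseval's identity and independence of the columns of $V$ give

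$$
\mathbb E\!\int f_V^2=\mathbb E\,\theta^M,\qquad
\theta=\sum_{t\in\mathbb Z^q}w(t)\prod_{k=1}^R\cos\bigl(4\pi\tau\langle t,\Lambda z_k\rangle\bigr).
$$

Call a vector *frequent* if it occurs at least $R/L^2$ times among the $z_k$. Let $F$ be the span of the frequent vectors, and put $j=(q-\dim F)_+$.

*Step 1: the size of $\theta$.* Terms with $|t|>n^{1/4}$ contribute $o(1)$. In the other terms, each frequent $z$ contributes a factor of modulus at most $\exp(-L^{-\omega-2}\langle t,\Lambda z\rangle^2)$. Choose $q-j$ independent frequent vectors. Their forms $\langle t,\Lambda z\rangle$, together with $j$ suitable coordinates of $t$, define an injection $\mathbb Z^q\to\mathbb Z^q$. Summing over these new coordinates gives $|\theta|\le2^{jL}L^{C_\omega}$.

*Step 2: the probability of $j\ge1$.* There are at most $C$ possible spaces $F$, and at most $3^pR/L^2$ columns lie outside $F$. An affine space of dimension $q-j$ contains at most $2^{q-j}$ sign vectors. So each column lies in a given $F$ with probability at most $2^{-(p-q+j)}$. A union bound over the exceptional columns shows that the value $j$ has probability at most $2^{-(p-q+j)R+CR/L}$.

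Finally, $p-q+j\ge pj/q$, so $jML-(p-q+j)R\le(qML-pR)_+$. Summing over $j$ proves the lemma. $\square$

**Lemma 7 (Known seed).** *Let $V\in\{\pm1\}^{d\times M}$ have any law, with $d\ge nL^{-\omega}$ and $M\le pn$. Then*

$$
D(\tau xV+\xi\mid x)\le L\bigl(M-H(V)/d\bigr)+C_\omega n\log L.
$$

*Proof.* Take $k=\lceil d/L\rceil$, a seed $X\in\{\pm1\}^{k\times d}$, and $O=\tau XV+\xi$. Consider a column $y$ of $V$ and the corresponding column $o$ of $O$. If $y$ is uniform, the transposed case $p=q=1$ of Lemma 6 gives

$$
H(y\mid o,X)\le d+D(o\mid X)-k(L-3)\le C_\omega k\log L.
$$

The bound extends to every law of $y$. Indeed, let $\pi$ be the posterior computed from the uniform prior. Then $H(y\mid o,X)\le-\mathbb E\log\pi(y\mid o,X)$. Changing the signs of columns of $X$ shows that this expectation is the same for every fixed $y$.

Summing over columns, and then using subadditivity over the rows of $O$, gives

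$$
H(V)-C_\omega Mk\log L\le I(V;O\mid X)\le k\bigl(ML-D(\tau xV+\xi\mid x)\bigr).
$$

Divide by $k$ and use $H(V)/k=LH(V)/d-O_L(1)$. $\square$

## Appendix C. The Entropy of One New Row

Let $J=\lceil C_2\log L\rceil$, where $C_2$ is chosen in Step 5 below. Let $s$ be the least multiple of $2^J$ that is at least $n/L^2$, and put $S=[s]$.

**Lemma 8 (One-row inequality).** *Let $q\in\{q_1,q_2\}$, $M\le pn$ and $s\le R\le2\nu n$. If the law of $V\in\{\pm1\}^{R\times M}$ is invariant under row permutations, then $Z=\tau xV+\xi$ satisfies*

$$
D(Z)\le\Bigl(1-\frac qp\Bigr)L\Bigl(M-\frac{H(V_S)}s\Bigr)+\frac{\mathbb E\,\Gamma(V)}p+Cn\log L.
$$

*Proof.* Partition $[R]$ into $2^J$ equal consecutive blocks of $S$ and the block $S^c$. Take $\mathcal G$ from Lemma 5. A *probe of level $j$* is

$$
\Xi=\tau x_TV_T+\xi,\qquad T=[s2^{-j}],
$$

built from its own packet and noise. The negative of a probe is again a probe.

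Write $\hat h$ and $\hat I$ for quantities conditional on $\mathcal G$ and the seeds of all probes. Let $g_j=\hat h(\Xi)\in[-ML,0]$. Each application of Lemma 4 below has information terms $o(n)$, by Lemma 5.

Fix $1\le j\le J$, and use probes of level $j$. For a variable $Q$ built from other packets, define

$$
\|Q\|=\hat h(Q+\Xi)-g_j.
$$

Let $\kappa=\|\Xi'\|$ for a second probe $\Xi'$. Conditioning on $\Xi'$ shows that $\kappa\ge-o(n)$.

*Step 1: doubling.* Let $\widetilde\Xi$ be a probe formed from the next $|T|$ rows of $V$. By symmetry, $\hat h(\widetilde\Xi)=g_j$. The sum $\Xi+\widetilde\Xi$ is distributed as a probe of level $j-1$ plus an extra noise. Applying (6) to $\Xi,\Xi',\widetilde\Xi$ and using (4) gives

$$
\kappa\le2(g_{j-1}-g_j)+M+o(n).
\tag{8}
$$

*Step 2: integer combinations.* Let $Q,Q'$ be arbitrarily dependent on each other. Apply (6) to $Q+\Xi,\,Q',\,\Xi'$. By (5), $\hat h(Q+\Xi-\Xi')\le\hat h(Q+\Xi)+\kappa+o(n)$. Hence

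$$
\|Q+Q'\|\le\|Q\|+\|Q'\|+\kappa+o(n).
$$

Let $\boldsymbol\Xi'$ and $\boldsymbol\Xi$ be matrices whose rows are $p$ and $q$ probes, respectively. Iterate this inequality in each row of $\Lambda\boldsymbol\Xi'$. With $|\Lambda|=\sum_{i,k}|\Lambda_{ik}|$, we obtain

$$
\hat h(\Lambda\boldsymbol\Xi'+\boldsymbol\Xi)\le qg_j+2|\Lambda|\kappa+o(n).
\tag{9}
$$

*Step 3: hidden seeds.* Form $P=\tau XV$ from $p$ further packets, whose seeds are not conditioned on. Put $O=\Lambda(P+\boldsymbol\Xi')+\boldsymbol\Xi$. Given also $V$ and $\boldsymbol\Xi'$, the variable $O$ is a translate of $\tau\Lambda XV+\xi$. Thus (7) gives $\hat h(O)\ge-\mathbb E\,\Gamma(V)$.

In the other direction, data processing and Lemma 5 give

$$
\hat I(P;O)\le\hat I(P;P+\boldsymbol\Xi')+o(n)\le p\|P_1\|+o(n),
$$

where $P_1$ is the first row of $P$. Since $\hat h(O\mid P)$ is bounded by (9),

$$
-\mathbb E\,\Gamma(V)\le p\|P_1\|+qg_j+2|\Lambda|\kappa+o(n).
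\tag{10}
$$

*Step 4: removing the probe.* In $P_1+\Xi$, reveal the part of the hidden seed in $T$. This costs at most $n$ bits. Then add a noise, which cannot lower entropy. The result is distributed as $Q+\Xi'+\Xi$, where $Q=\tau x_{T^c}V_{T^c}$ comes from its own packet. Since $Q+\Xi'$ has the law of $Z$, inequality (5) gives

$$
\|P_1\|+g_j\le n+\hat h(Q+\Xi'+\Xi)\le n+h(Z)+\kappa+o(n).
$$

Combining this with (8) and (10) yields

$$
h(Z)\ge\Bigl(1-\frac qp\Bigr)\bigl[g_j-C_1(g_{j-1}-g_j)\bigr]-\frac{\mathbb E\,\Gamma(V)}p-Cn,
\tag{11}
$$

where $C_1=(4|\Lambda|+2p)/(p-q)$ does not depend on $J$.

*Step 5: choosing the level.* Choose $C_2$ so that $(1+1/C_1)^J>pL+1$ for both values of $q$. Then the bracket in (11) is at least $g_J-n$ for some $j$. Otherwise, the numbers $a_j=g_j-g_J+n$ would satisfy $a_{j-1}>(1+1/C_1)a_j$ for every $j$. This contradicts $a_J=n$ and $a_0\le(pL+1)n$.

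Finally, apply Lemma 7 to the first block, conditionally on $\mathcal G$. By symmetry and subadditivity, its conditional entropy per row is at least $H(V_S\mid\mathcal G)/s\ge H(V_S)/s-o(n)$. Therefore

$$
-g_J\le L\bigl(M-H(V_S)/s\bigr)+Cn\log L.
$$

Substitution in (11) completes the proof. $\square$

## Appendix D. Equidistribution: Proof of Theorem 2

### D.1 Growing both dimensions

Let $Y_{m,R}=\tau UV+\xi$, with uniform sign matrices of sizes $q_1m\times R$ and $R\times q_2m$. Put $G(m,R)=D(Y_{m,R})$, which is nonincreasing in $R$. Write $U_S$ for the columns of $U$ in $S$. Conditioning on $U_S,V_S$ removes $s$ carriers, so

$$
I(U_S,V_S;Y_{m,R})=G(m,R-s)-G(m,R).
\tag{12}
$$

**Proposition 9.** *For $R_0=\lceil\nu n+n\rceil$, we have $G(n,R_0)\le Cn^2\log L$.*

*Proof.* Let $m<n$ and $\nu(m+1)+s\le R\le2\nu n$. Obtain $Y'=Y_{m+1,R}$ from $Y_{m,R}$ by adding $q_1$ rows and then $q_2$ columns.

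For each new row, apply Lemma 8 with $q=q_1$ to the law of $V$ given the earlier entries. This law is invariant under row permutations. The average of $\Gamma(V)$ is at most $Cn\log L$ by Lemma 6, because $q_1q_2mL\le pR$. So the conditional deficiency of the row is at most

$$
\frac{q_2L}{ps}\,I(V_S;Y')+Cn\log L.
$$

Transposing and taking $q=q_2$ bounds the deficiency of each new column by $\frac{q_1L}{ps}I(U_S;Y')+Cn\log L$. Since $U_S$ and $V_S$ are independent,

$$
G(m+1,R)-G(m,R)\le\frac\nu s\,I(U_S,V_S;Y')+Cn\log L.
$$

Replacing $Y'$ by $Y_{m,R}$ changes the information by $O_L(n)$, and hence the right side by $O_L(1)$. By (12),

$$
G(m+1,R)\le\Bigl(1-\frac\nu s\Bigr)G(m,R)+\frac\nu sG(m,R-s)+Cn\log L.
\tag{13}
$$

Start a random walk at $(n,R_0)$. Each step lowers $m$ by one and, with probability $\nu/s$, lowers $R$ by $s$. Then $R-\nu m$ is a martingale that starts at or above $n$ and has total variance at most $n\nu s$. Stop when it falls below $n/2$ or when $m=0$. Inequality (13) applies at every step taken.

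By Kolmogorov's inequality, the first kind of stop has probability at most $4\nu s/n\le C/L$, and there $G\le CLn^2$. At $m=0$ we have $G=0$. Taking expectations proves the claim. $\square$

### D.2 A Fourier gap

From now on $M=q_2n$ and $\nu n+s\le R\le2\nu n$. Put

$$
\eta=2^{-10L},\qquad k=4^{3p+1},\qquad \varepsilon=1/(6k).
$$

Given $V$, let $\phi_V(t)$, $t\in\mathbb Z^M$, be the Fourier coefficients of $P=\tau x_{S^c}V_{S^c}+\xi'$. Thus

$$
\phi_V(t)^2=w(t)\prod_{i>s}\cos^2(2\pi\tau\langle t,V_i\rangle).
$$

**Lemma 10.** *There is a deterministic set $\mathcal L\subset\mathbb Z^M$ such that a uniform $V$ satisfies, with probability $1-o(1)$,*

$$
\sum_{t\in\mathcal L}\phi_V(t)^2\le2^{\eta M},\qquad
\sup_{t\notin\mathcal L}\phi_V(t)^2\le2^{-ML/k},\qquad
\|V\|_{\mathrm{op}}\le n^{2/3}.
\tag{14}
$$

*Proof.* The last bound follows from the standard estimate $\mathbb E\|V\|_{\mathrm{op}}=O_L(\sqrt n)$. Put $\chi_j(t)=\prod_{i\le M}\cos(4\pi j\tau t_i)$. Let $\mathcal L$ consist of those $t$ with $\chi_j(t)^2>1/k$ for some $j\in[k]$.

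For $t\notin\mathcal L$, expanding the power of the cosine gives

$$
\mathbb E\cos^{2k}(2\pi\tau\langle t,V_i\rangle)\le4^{-k}\tbinom{2k}k+\max_{j\in[k]}|\chi_j(t)|\le2k^{-1/2}=2^{-3p}.
$$

Since $p(R-s)\ge ML$, we get $\mathbb E\sum_{t\notin\mathcal L}\phi_V(t)^{2k}\le2^{-2ML}$. Markov's inequality gives the second bound.

For the first, fix $\lambda\ge1$. Dominated convergence in each coordinate shows that, for large $n$,

$$
\sum_tw(t)\chi_j(t)^{2\lfloor\lambda n\rfloor}\le\bigl(1+3e^{-16\pi^2\lambda}\bigr)^M.
\tag{15}
$$

The case $\lambda=1$ gives $\sum_{t\in\mathcal L}w(t)\le k^{n+1}2^M\le2^{Cn}$. We have $R-s\ge Ln/2$, and $(1+u)/2\le u^{1/4}$ on $[1/2,1]$. Therefore

$$
\mathbb E\,\phi_V(t)^2=w(t)\Bigl(\frac{1+\chi_1(t)}2\Bigr)^{R-s}\le w(t)\Bigl[(3/4)^{Ln/2}+\chi_1(t)^{2\lfloor Ln/16\rfloor}\Bigr].
$$

By (15), the sum over $\mathcal L$ is at most $1+2^{\eta M/2}$. Markov's inequality finishes the proof. $\square$

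Call $V$ *regular* if it satisfies (14).

**Lemma 11 (Small sets).** *Let $V$ have any law on regular matrices with $H(V_S)\ge(1-2\varepsilon)sM$. If $\mathcal B\subset\mathbb T^M$ has measure at most $2^{-2\eta M}$, then*

$$
\Pr[\tau xV+\xi+\xi'\in\mathcal B]\le\tfrac12+o(1).
$$

*Proof.* Write the row as $\Xi+P$, with $\Xi=\tau x_SV_S+\xi$. Lemma 5 provides $\mathcal G$ with $I(x_S,\Xi;P\mid\mathcal G)=o(n)$. Let $\rho$ be the density of $\Xi$ given $(x_S,\mathcal G)$. By Lemma 7,

$$
\mathbb E\log\rho(\Xi)\le2\varepsilon ML+Cn\log L\le3\varepsilon ML-1.
$$

The negative part of $\log\rho(\Xi)$ has mean less than one. So $\mathcal A=\{\rho(\Xi)\le2^{ML/k}\}$ has probability at least $1/2$.

Consider the decoupled law under which $(x_S,\Xi)$ and $P$ are independent given $\mathcal G$. Let $\rho_0=\rho\,\mathbf 1\{\rho\le2^{ML/k}\}$, and let $\rho_1$ be the density of $P$ given $\mathcal G$. The Fourier coefficients of $\rho_0$ have modulus at most one, and their squares sum to at most $2^{ML/k}$. Those of $\rho_1$ satisfy the first two bounds in (14), by convexity. Hence

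$$
\|\rho_0*\rho_1\|_2^2\le2^{\eta M}+1.
$$

By Cauchy–Schwarz, the event $\mathcal A\cap\{\Xi+P\in\mathcal B\}$ has decoupled probability at most $2^{-\eta M/3}$. The true law has divergence $o(n)$ from the decoupled law. By data processing, the true probability of this event is at most $(o(n)+1)/(\eta M/3)=o(1)$. $\square$

### D.3 Proof of Theorem 2

*Step 1: choosing the carrier rank.* Sum (12) over $R=R_0+s,R_0+2s,\dots$, and use Proposition 9. We find $R$ with $R_0+s\le R\le\nu n+Cn\log L$ such that $Y=Y_{n,R}$ satisfies

$$
I(U_S,V_S;Y)\le\varepsilon sM.
$$

It suffices to treat this $R$, because further independent summands cannot increase deficiency.

*Step 2: stability under conditioning.* Let $\varrho_R$ be the density of $Y_{n,R}$. The information density of $(U_S,V_S)$ and $Y$ is

$$
\iota=\log\varrho_{R-s}(Y-\tau U_SV_S)-\log\varrho_R(Y).
$$

Since $\psi$ is bounded above and below, changing one entry of the argument changes either logarithm by $O_L(1)$. We use the Efron–Stein inequality $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})_+^2$, where $F^{(i)}$ resamples the $i$th independent input [16, Ch. 3]. Take as inputs the rows of $U$, the columns of $V$ and the entries of $\xi$. This gives $\operatorname{Var}\iota=O_L(n^3)$.

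Let $\mathcal E$ be any event of probability at least $\eta/L$. Then $\mathbb E[\iota\mid\mathcal E]\le\varepsilon sM+o(n^2)$. Conditioning on $\mathcal E$ multiplies posterior probabilities by at most $1/\Pr[\mathcal E\mid Y]$. Jensen's inequality therefore gives

$$
H(U_S,V_S\mid Y,\mathcal E)\ge s(N+M)-\mathbb E[\iota\mid\mathcal E]-\log(L/\eta).
$$

Since $U_S$ has at most $sN$ bits,

$$
H(V_S\mid Y,\mathcal E)\ge(1-2\varepsilon)sM.
\tag{16}
$$

*Step 3: concentration within a row.* Let $Z_i=\tau xV+\xi+\xi'$ be row $i$ of $Y$ plus an extra noise. Let $\Phi$ be the logarithm of its density given the earlier rows $Y_{<i}$. This density is a mixture of translates of $\psi^{\otimes M}$. Hence $\|\nabla\Phi\|_\infty=O_L(1)$ and $\nabla^2\Phi\succeq-O_L(1)I$.

Condition on $Y_{<i}$ and a regular $V$. Resampling a noise coordinate changes $\Phi(Z_i)$ by $O_L(1)$. Flipping $x_j$ lowers it by at most $2\tau|\langle\nabla\Phi(Z_i),V_j\rangle|+O_L(1)$. By Efron–Stein, its conditional variance is

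$$
O_L\bigl(\tau^2\|V\|_{\mathrm{op}}^2M+n\bigr)=o(n^2).
$$

*Step 4: the deficiency of a row.* Put $\varphi=\mathbb E[\Phi(Z_i)\mid V,Y_{<i}]\le ML$, and let

$$
\mathcal E=\{V\text{ is regular and }\varphi>3\eta M\}.
$$

The set $\mathcal B=\{\Phi>2\eta M\}$ depends only on $Y_{<i}$ and has measure at most $2^{-2\eta M}$. On $\mathcal E$, Step 3 gives $\Pr[Z_i\in\mathcal B\mid V,Y_{<i}]=1-o(1)$.

Suppose that $\Pr[\mathcal E]\ge\eta/L$. Bound (16) remains true with $Y_{<i}$ in place of $Y$. So, for some value of $Y_{<i}$, the law of $V$ given that value and $\mathcal E$ meets the hypotheses of Lemma 11. This is a contradiction. Therefore

$$
D(Z_i\mid Y_{<i})=\mathbb E\varphi\le3\eta M+ML(\eta/L+o(1))\le5\eta M.
$$

Finally, $D(Z_i\mid Z_{<i})\le D(Z_i\mid Y_{<i})$. Summing over $i$ proves the theorem, with $\zeta=\xi+\xi'$. $\square$

## Appendix E. Dense Targets: Proof of Theorem 1

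Take $U,V,\zeta$ as in Theorem 2, with the least admissible carrier rank. We use Marton's transportation inequality [16, Ch. 8]. It states that a law at divergence $\Delta$ from a product law on $d$ coordinates can be coupled to it so that the expected fraction of differing coordinates is at most $\sqrt{\Delta/(2d)}$.

The entries of $\sqrt L\,W$ are independent Gaussians of variance at least $L$. Modulo one, each has a density within $3e^{-2\pi^2L}\le2^{-5L}$ of $1$. We can thus couple $W$ with $(U,V,\zeta)$ so that

$$
T:=\sqrt L\,W-\tau UV\equiv\zeta\pmod1
$$

outside an expected fraction $3\cdot2^{-5L}$ of the entries. The average of $\mathbb E\operatorname{dist}(T_{ij},\mathbb Z)^2$ is then at most $3\sigma^2$.

Put $l=\lceil\log(\mu L^2)\rceil+2$. Round each $T_{ij}$ to the nearest $K_{ij}\in\{-2^{l-1},\dots,2^{l-1}-1\}$. By the triangle inequality, $T_{ij}$ has sub-Gaussian norm at most $C\mu\sqrt L$ under any coupling. Hence $\mathbb E[T_{ij}^2;\,|T_{ij}|>\mu L^2]\le\mu^2\sigma^2$. The codeword (3) therefore has mean squared error at most $4\mu^22^{-2L}$, and the best codeword does at least as well.

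By (2), the total number of carriers is at most

$$
\nu n+Cn\log L+2Ml+1\le\frac{NM}{N+M}\bigl(L+C_3\log(\mu L)\bigr).
$$

Their scales are deterministic. Choose $L=b-C_3\log(b\mu)$, and give any unused carriers scale zero. This proves the theorem when $L$ exceeds the required constant. Otherwise $2^{2b}\le(b\mu)^C$, and $\boldsymbol\beta=0$ suffices after enlarging $C$. $\square$

## Appendix F. Low-Rank Targets: Proof of Theorem 3

Here $C$ depends only on $r$. We may assume that $L$ is large and $1\le R\le2rL$. Let $x_i$ and $y_j$ be the rows of $A$ and $B$. By the uniform law of large numbers, both families have the following properties with probability tending to one.

- Their empirical second-moment matrices lie between $I/2$ and $2I$.
- A fraction at least $1/C$ have norm in $[1,2]$.
- For every $\delta\ge2^{-L}$, a fraction at most $C\delta^{r-d}$ lie within distance $\delta$ of any subspace of dimension $d\in\{1,r-1\}$.

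*Step 1: normalizing the outer scales.* By Markov's inequality, a constant fraction of rows have $|x_i|\in[1,2]$ and error at most $C2^{-L}\sqrt M$. For these, row $i$ of $\widehat W$ has norm in $[\sqrt M/2,3\sqrt M]$. This norm equals $|\alpha_i|$ times a fixed seminorm of row $i$ of $B_1$.

The positive values of a seminorm on $\{\pm1\}^R$ occupy $O(R^3)$ dyadic intervals. To see this, choose a basis of sign vectors greedily, each of least seminorm outside the span of its predecessors. Suppose that a sign vector first enters the span at step $j$. By greediness and Cramer's rule, its seminorm lies between $1$ and $R\cdot R!$ times that of the $j$th basis vector.

Consequently, after moving a constant into $\boldsymbol\beta$, a fraction at least $L^{-C}$ of the rows have both $|x_i|$ and $|\alpha_i|$ in $[1,2]$. The same argument applies to columns. Draw $i$ and $j$ independently and uniformly from these two sets. Put

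$$
x=x_i/\alpha_i,\quad y=y_j/\gamma_j,\quad f_k=(B_1)_{ik},\quad g_k=(B_2)_{kj}.
$$

Then, in $L^2$,

$$
\Bigl\|\langle x,y\rangle-\sum_k\beta_kf_kg_k\Bigr\|_2\le\delta_1:=L^C2^{-L}.
\tag{17}
$$

*Step 2: most carriers are informative on only one side.* Order the carriers by decreasing $|\beta_k|$. Let $s_k$ be the $L^2$ distance from $f_k$ to the span of $f_{<k}$. Let $t_k$ be the distance from $g_k$ to the span of $g_{>k}$.

Apply Gram–Schmidt to the $f_k$ in increasing order and to the $g_k$ in decreasing order. At a degenerate step, insert a new unit vector orthogonal to the whole family. In the resulting orthonormal systems, the kernel $\sum_k\beta_kf_kg_k$ is a triangular matrix with diagonal $\beta_ks_kt_k$. By (17), its largest singular value is at most $5$, and its $(r+1)$st is at most $\delta_1$.

Put $m=\lceil r\sqrt L\rceil$ and $\delta_2=5\cdot2^{\sqrt L}\delta_1$. Any product of $m$ diagonal entries is a minor, so its modulus is at most $5^r\delta_1^{m-r}\le\delta_2^m$. Thus fewer than $m$ diagonal entries exceed $\delta_2$ in modulus.

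Let $R'$ be the number of carriers with $|\beta_k|>R^2\delta_2$. All but at most $m$ indices $k\le R'$ have $\min(s_k,t_k)\le1/R$. If $s_k\le1/R$, the sign of a linear function of $f_{<k}$ predicts $f_k$ with error probability at most $R^{-2}$. Fano's inequality then gives $H(f_k\mid f_{<k})\le2/R$. The same reasoning applies to $t_k$ and $H(g_k\mid g_{>k})$. By the chain rule,

$$
H(f_{\le R'})+H(g_{\le R})\le R+m+2.
\tag{18}
$$

*Step 3: each side must encode a direction.* Dropping the carriers after $R'$ raises the error in (17) by at most $R^3\delta_2$. The bound for hyperplanes gives $\Sigma:=\mathbb E\,yy^\top\succeq L^{-C}I$. Multiply the error by $y$ and average over $j$. It follows that

$$
\hat x=\Sigma^{-1}\sum_{k\le R'}\beta_kf_k\,\mathbb E[g_ky]
$$

satisfies $\mathbb E|x-\hat x|^2\le L^C\delta_2^2$. Except with probability $1/L$, the vector $x_i$ therefore lies within $L^C\delta_2$ of a line determined by $f_{\le R'}$.

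By the bound for lines, each value of $f_{\le R'}$ accounts for probability at most $L^C\delta_2^{r-1}$ of this event. Hence

$$
H(f_{\le R'})\ge(r-1)L-C\sqrt L.
$$

Symmetrically, the same bound holds for $H(g_{\le R'})\le H(g_{\le R})$. Substituting both bounds in (18) gives $R\ge2(r-1)L-C\sqrt L$. $\square$
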